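# A short proof of the oracle inequality for penalised least squares with non Gaussian errors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the oracle inequality of Abdillahi-Ali, Azzaoui, Guillin, Le Mailloux and Matsui for norm-penalised least squares under a weak Poincaré inequality. We bound the excess prediction error, for every value of the noise, in terms of the Euclidean distance from the noise to a fixed convex set. A single test function then gives the tail of this distance. The argument uses no localised supremum, subdifferential calculus or external concentration theorem, and it yields a smaller remainder with the same probability. We illustrate it on the Lasso and the group Lasso.

## 1 Introduction

In high-dimensional regression, estimators such as the Lasso are commonly assessed through oracle inequalities, which compare their prediction error with that of the best structured approximation. Inequalities with leading constant one and a fast remainder go back to [9]. For Gaussian noise, it was shown in [5, 6, 7] that one tuning parameter can serve all confidence levels. The method of [6] was extended to heavy tailed noise in [1].

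The model is

$$\mathbf Y=\mathbf f+\xi, \tag{1}$$

where $\mathbf f\in\mathbb R^n$ is deterministic. The law $\mathbb P$ of $\xi$ satisfies a weak spectral gap, or weak Poincaré, inequality [11, 4] with function $\gamma$. This means that, for all $s>0$ and all bounded Lipschitz $h:\mathbb R^n\to\mathbb R$,

$$\operatorname{Var}(h)\le\gamma(s)\,\mathbb E|\nabla h|^2+s\,(\sup h-\inf h)^2. \tag{2}$$

As in [4], $|\nabla h|(x)=\limsup_{y\to x}|h(y)-h(x)|/|y-x|_2$.

Our purpose is to simplify the proof of the main theorem of [1], which is Theorem 3.1 there and here. The only earlier proof we know has three stages.

1. It imports a concentration inequality [4, Theorem 8]. That inequality is obtained by applying (2) to a sequence of cut-off functions, solving the resulting recursion, and rescaling.
2. Following [5, 6], it applies this inequality to the supremum of the noise over an intersection of two balls. A comparison of medians and a homogeneity argument bound the stochastic term by a *maximum* of two norms.
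3. It inserts this bound into an inequality derived by subdifferential calculus [6, Proposition 3.2], and treats three cases.

A shorter route in [7] uses the Lipschitz dependence of the fit on the data. It controls the unsquared error, and squaring creates a cross term with the approximation error, so it does not give the theorem of [1].

We instead project the noise onto the set $K$ on which its dual norm is small. This bounds the stochastic term by a *sum*, and the oracle inequality follows by completing one square. The only random quantity left is the distance from $\xi$ to $K$. We control it by applying (2) once, to a truncated hyperbolic sine of that distance. The second stage thus disappears, together with the recursion and the cases caused by the maximum.

Several ingredients have precedents. The convexity and cone arguments are standard [9, 6]. Dalalyan, Hebiri and Lederer [8] split the noise into a Euclidean part and a dual norm part, using a linear projection. Oymak and Hassibi [10, Lemma 4.2] bound a denoising error by the distance from the noise to a scaled subdifferential. The set $K$ appears, up to scaling, in [7, Proposition 2]. Our test function adapts Agmon's truncated exponential weights [2], and exponential test functions are classical for the ordinary Poincaré inequality [3]. The variance lower bound below is also used in the proof of [4, Theorem 1]. The proof of the main theorem assumes none of these results.

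## 2 Setting and preliminary results

Let $\mathcal H$ be a Hilbert space, $\mathbb B\subset\mathcal H$ a closed convex set, $\mathbb X:\mathcal H\to\mathbb R^n$ a deterministic linear map, and $\|\cdot\|$ a regularisation norm on $\mathcal H$. On $\mathbb R^n$ we write $\langle x,y\rangle_n=x^Ty/n$ and $\|x\|_n^2=\langle x,x\rangle_n$. For $\lambda>0$, we consider any minimiser

$$\hat\beta\in\underset{\beta\in\mathbb B}{\arg\min}\ \|\mathbf Y-\mathbb X\beta\|_n^2+\lambda\|\beta\|. \tag{3}$$

Its excess prediction error over $\beta$ is

$$\Delta(\beta)=\|\mathbb X\hat\beta-\mathbf f\|_n^2-\|\mathbb X\beta-\mathbf f\|_n^2 .$$

For $\tau>0$, define

$$K=\{z\in\mathbb R^n:\ \langle z,\mathbb Xu\rangle_n\le\tau\|u\|\ \text{ for all }u\in\mathcal H\},\qquad D=\frac{d(\xi,K)}{\sqrt n},$$

where $d$ is the Euclidean distance. The set $K$ is closed, convex and contains $0$. The event called $\Omega$ in [1] is

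$$\Omega=\Big\{\sup_{\|u\|\le1}\tfrac1n\xi^T\mathbb Xu\le\tau\Big\}=\{\xi\in K\}.$$

### 2.1 Two preliminary bounds

The first proposition holds for every value of the noise.

**Proposition 2.1.** *For $\beta\in\mathbb B$ and $u=\hat\beta-\beta$,*

$$\Delta(\beta)\le 2\tau\|u\|+\lambda\big(\|\beta\|-\|\hat\beta\|\big)+2D\|\mathbb Xu\|_n-\|\mathbb Xu\|_n^2. \tag{4}$$

*Proof.* For $t\in(0,1]$, compare $\hat\beta$ in (3) with $\hat\beta-tu=(1-t)\hat\beta+t\beta\in\mathbb B$. By convexity of the norm,

$$0\le 2t\langle\mathbf Y-\mathbb X\hat\beta,\mathbb Xu\rangle_n+t^2\|\mathbb Xu\|_n^2+t\lambda\big(\|\beta\|-\|\hat\beta\|\big).$$

Dividing by $t$, letting $t\to0$ and using (1), we get

$$\Delta(\beta)+\|\mathbb Xu\|_n^2=2\langle\mathbb X\hat\beta-\mathbf f,\mathbb Xu\rangle_n\le2\langle\xi,\mathbb Xu\rangle_n+\lambda\big(\|\beta\|-\|\hat\beta\|\big).$$

Let $z$ be the point of $K$ nearest to $\xi$. The definition of $K$ and the Cauchy–Schwarz inequality give

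$$\langle\xi,\mathbb Xu\rangle_n=\langle z,\mathbb Xu\rangle_n+\langle\xi-z,\mathbb Xu\rangle_n\le\tau\|u\|+D\|\mathbb Xu\|_n. \qquad\square$$

The second proposition controls the distance. With the convention $\inf\emptyset=+\infty$, set

$$\Theta(r)=\inf\Big\{s\in(0,1/4):\ \exp\Big(\frac{-r}{4\sqrt{\gamma(s)}}\Big)\le s\Big\}.$$

**Proposition 2.2.** *Assume (2). If $C\subset\mathbb R^n$ is closed and $\mathbb P(\xi\in C)\ge1/2$, then for all $r\ge0$,*

$$\mathbb P\big(d(\xi,C)>r\big)\le3\Theta(r).$$

*Proof.* Take any $s$ in the set defining $\Theta(r)$. Then $r>0$, and $\theta=2\log(1/s)/r$ satisfies $4\gamma(s)\theta^2\le1$. Write $\rho=d(\cdot,C)$ and put

$$h=\sinh\big(\theta\min(\rho,r)\big),\qquad M=\sinh(\theta r)=\tfrac12(s^{-2}-s^2)\ge 1/s.$$

The function $h$ is Lipschitz, takes values in $[0,M]$, and equals $M$ on the open set $\{\rho>r\}$. Since $\rho$ is 1-Lipschitz and $\cosh^2=1+\sinh^2$,

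$$|\nabla h|^2\le\theta^2(1+h^2)\mathbf 1_{\{\rho\le r\}}.$$

As $h$ vanishes on $C$, Cauchy–Schwarz gives $(\mathbb Eh)^2\le\frac12\mathbb Eh^2$. Hence, by (2),

$$\mathbb Eh^2\le2\operatorname{Var}(h)\le1+\mathbb E\big[h^2\mathbf 1_{\{\rho\le r\}}\big]+2sM^2.$$

Subtracting the expectation on the right leaves $M^2\,\mathbb P(\rho>r)\le1+2sM^2$. Thus $\mathbb P(\rho>r)\le s^2+2s\le3s$, and we take the infimum over $s$. $\square$

### 2.2 Decomposability and compatibility

Let $\mathbb A\subset\mathbb B$. To each $\beta\in\mathbb A$ is attached a linear map $\mathcal P_\beta:\mathcal H\to\mathcal H$, and we write $\mathcal P_\beta^\perp=\mathcal I-\mathcal P_\beta$.

**Assumption 2.1.** *For all $\beta\in\mathbb A$ and $b\in\mathcal H$,*

$$\mathcal P_\beta\beta=\beta\qquad\text{and}\qquad\|\beta\|-\|b\|\le\|\mathcal P_\beta(\beta-b)\|-\|\mathcal P_\beta^\perp b\|. \tag{5}$$

This is the triangular property [1, (10)]. It follows from decomposability, that is, from $\mathcal P_\beta\beta=\beta$ and $\|\beta\|+\|\mathcal P_\beta^\perp b\|=\|\beta+\mathcal P_\beta^\perp b\|$. Indeed $\beta+\mathcal P_\beta^\perp b=b+\mathcal P_\beta(\beta-b)$, and the triangle inequality applies.

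For $\kappa>0$, the compatibility factor is

$$\mu_\kappa(\beta)=\inf\big\{\mu>0:\ \|\mathcal P_\beta u\|\le\mu\|\mathbb Xu\|_n\ \text{ for all }u\in\mathbb C_{\beta,\kappa}\big\},$$

where

$$\mathbb C_{\beta,\kappa}=\{u\in\mathcal H:\|\mathcal P_\beta^\perp u\|\le\kappa\|\mathcal P_\beta u\|\},\qquad \mathbb C_{\beta,\infty}=\mathcal H.$$

It is nondecreasing in $\kappa$ and may be infinite.

## 3 Main result and oracle inequalities

We now prove the theorem of [1]. It is stated there for $k\ge1$, but $k>0$ suffices.

**Theorem 3.1.** *Suppose that (2) and Assumption 2.1 hold, and that $\tau>0$ satisfies $\mathbb P(\Omega)\ge1/2$. Let $k>0$, $c\ge0$, $\lambda\ge2(\tau+k)$ and*

$$c_0=\frac{\lambda+2(\tau+k)}{\lambda-2(\tau+k)}\in(1,\infty].$$

*Then, with probability at least $1-3\Theta(kc\sqrt n)$,*

$$\|\mathbb X\hat\beta-\mathbf f\|_n^2\le\inf_{\beta\in\mathbb A}\Big[\|\mathbb X\beta-\mathbf f\|_n^2+\frac{(\lambda+2(\tau+k))^2}{4}\mu_{c_0}^2(\beta)\Big]+\frac{(\lambda+2(\tau+k))^2c^2}{4}. \tag{6}$$

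*Proof.* Put $a=\lambda/2+\tau$ and $c_*=(\lambda+2\tau)/(\lambda-2\tau)\le c_0$. Fix $\beta\in\mathbb A$ with $\mu_{c_*}(\beta)<\infty$, since the other $\beta$ do not affect the infimum. Let $u=\hat\beta-\beta$, so that $\mathcal P_\beta^\perp\hat\beta=\mathcal P_\beta^\perp u$. By (5) and the triangle inequality,

$$2\tau\|u\|+\lambda\big(\|\beta\|-\|\hat\beta\|\big)\le(\lambda+2\tau)\|\mathcal P_\beta u\|-(\lambda-2\tau)\|\mathcal P_\beta^\perp u\|\le2a\,\mu_{c_*}(\beta)\|\mathbb Xu\|_n .$$

The last step holds because the middle expression is negative unless $u\in\mathbb C_{\beta,c_*}$. Inserting this in (4) and completing the square gives

$$\Delta(\beta)\le2\big(a\mu_{c_*}(\beta)+D\big)\|\mathbb Xu\|_n-\|\mathbb Xu\|_n^2\le\big(a\mu_{c_*}(\beta)+D\big)^2. \tag{7}$$

By Proposition 2.2 with $C=K$, the event $\{D\le kc\}$ has probability at least $1-3\Theta(kc\sqrt n)$. This event does not depend on $\beta$, and on it

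$$\Delta(\beta)\le(a+k)^2\max\big(\mu_{c_0}^2(\beta),c^2\big).$$

Since $a+k=(\lambda+2(\tau+k))/2$, this implies (6). $\square$

**Remark 3.1.** Inequality (7) uses only Assumption 2.1 and $\lambda>2\tau$. Under (2) and $\mathbb P(\Omega)\ge1/2$, we have therefore proved a stronger statement. For every $\lambda>2\tau$ and $r\ge0$, with probability at least $1-3\Theta(r)$,

$$\|\mathbb X\hat\beta-\mathbf f\|_n^2\le\inf_{\beta\in\mathbb A}\Big[\|\mathbb X\beta-\mathbf f\|_n^2+\Big(\frac{\lambda+2\tau}{2}\,\mu_{c_*}(\beta)+\frac r{\sqrt n}\Big)^2\Big]. \tag{8}$$

**Remark 3.2.** Two displays in [1] need care when the statements are compared.

(i) In [1, Assumption 2.1], the right side of the decomposability identity is printed as $\|\beta+\mathcal P_\beta(\beta-b)\|$, in place of the form in [6, Assumption 4.2] recalled above. Read literally, it forces $\beta=0$ (take $b=0$) and then $\|\mathcal P_0^\perp b\|=\|\mathcal P_0b\|$. So (5) holds under either reading.

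(ii) The introduction and the proof in [1] take the cone in the whole space, as we do, whereas [1, (11)] intersects it with $\mathbb B$. Our proof tests only $u\in\mathbb B-\beta$. It therefore covers that variant whenever $\mathbb B-\beta\subset\mathbb B$, for instance when $\mathbb B$ is a subspace or $\beta=0$.

For general $\mathbb B$ the variant is false. Take $n=1$, the $\ell_1$ norm on $\mathbb R^2$, $\varepsilon\in(0,1)$, $L=4/\varepsilon^2$, and

$$\mathbb Xb=b_1+\varepsilon b_2,\quad\mathbb B=\{L\}\times[0,L],\quad\beta=(L,L),\quad\mathbb A=\{\beta\},\quad\mathcal P_\beta=\mathcal I,\quad\mathbf f=\mathbb X\beta.$$

Let $\xi$ be uniform on $[-1,1]$, so that (2) holds with $\gamma\equiv1$. Choose $\tau=k=1$, $\lambda=6$ and $c=8$. Then $\mathbb P(\Omega)=1$ and $3\Theta(8)=3e^{-2}<1$. The restricted compatibility factor is at most $2$, so the right side of (6) stays bounded as $\varepsilon\to0$. But $\hat\beta=(L,L-t)$ with $\varepsilon t=3/\varepsilon-\xi$, so the left side is always at least $4/\varepsilon^2$.

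To make (8) explicit, suppose that $\gamma>0$ on $(0,1/4)$ and set

$$R(s)=4\sqrt{\gamma(s)}\,\log(1/s),\qquad s\in(0,1/4).$$

Then $\Theta(R(s))\le s$. For $\delta\in(0,3/4)$, inequality (8) with $r=R(\delta/3)$ thus holds with probability at least $1-\delta$. The two noise distributions considered in [1] give the following radii.

- **Heavy tailed noise.** For independent coordinates with density $\frac\alpha2(1+|t|)^{-1-\alpha}$, $\alpha>2$, inequality (2) holds with $\gamma(s)=c_\alpha(n/s)^{2/\alpha}$ on $(0,1/4)$ [4, Example 8]. Hence $R(s)=4\sqrt{c_\alpha}\,(n/s)^{1/\alpha}\log(1/s)$.

- **Sub-exponential noise.** For independent coordinates with density proportional to $e^{-|t|^q}$, $0<q<1$, it holds with $\gamma(s)=k_q(\log(2n/s))^{2/q-2}$ on $(0,1/4)$ [4, Example 9]. Hence $R(s)=4\sqrt{k_q}\,(\log(2n/s))^{1/q-1}\log(1/s)$.

The constants $c_\alpha$ and $k_q$ depend only on $\alpha$ and $q$ respectively.

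## 4 Application to the Lasso and the group Lasso

Let $\mathcal H=\mathbb B=\mathbb A=\mathbb R^p$. Given a partition $G_1,\dots,G_N$ of $\{1,\dots,p\}$, take $\|\beta\|=\sum_j|\beta_{G_j}|_2$. Singleton groups give the Lasso. Let $\mathcal P_\beta$ be the coordinate projection onto the groups where $\beta$ is nonzero. The vectors $\beta$ and $\mathcal P_\beta^\perp b$ are carried by disjoint groups, so decomposability holds.

Proposition 2.2 also supplies an admissible $\tau$. Write $\mathbb X_j$ for the columns of $\mathbb X$ indexed by $G_j$, and $\|\cdot\|_{Fr}$ and $\|\cdot\|_{sp}$ for the Frobenius and spectral norms.

**Corollary 4.1.** *Let $\mathbb X\neq0$. Assume (2) with $\gamma>0$ on $(0,1/4)$, and $\mathbb E\xi\xi^T=\sigma^2I$, as in both examples above. Set*

$$\tau=\frac1n\max_{j\le N}\Big(\sqrt2\,\sigma\|\mathbb X_j\|_{Fr}+R\big(\tfrac1{6N}\big)\|\mathbb X_j\|_{sp}\Big),\qquad\lambda=4\tau.$$

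*Then, for every $\delta\in(0,3/4)$, with probability at least $1-\delta$,*

$$\|\mathbb X\hat\beta-\mathbf f\|_n^2\le\inf_{\beta\in\mathbb R^p}\Big[\|\mathbb X\beta-\mathbf f\|_n^2+\Big(3\tau\mu_3(\beta)+\frac{R(\delta/3)}{\sqrt n}\Big)^2\Big].$$

*Proof.* We have $\mathbb E|\mathbb X_j^T\xi|_2^2=\sigma^2\|\mathbb X_j\|_{Fr}^2$. By Markov's inequality, each set

$$C_j=\{z:|\mathbb X_j^Tz|_2\le\sqrt2\,\sigma\|\mathbb X_j\|_{Fr}\}$$

has probability at least $1/2$. Proposition 2.2 and a union bound show that, with probability at least $1/2$, we have $d(\xi,C_j)\le R(\frac1{6N})$ for all $j$. On this event $\max_j|\mathbb X_j^T\xi|_2\le n\tau$, so $\xi\in K$. Hence $\mathbb P(\Omega)\ge1/2$, and (8) applies with $c_*=3$. $\square$

## Conclusion

The oracle inequality of [1] follows from the deterministic bound (7) and one application of the weak Poincaré inequality. The law of the noise enters only through its distance to $K$. Any other tail bound for that distance therefore gives, through (7), an oracle inequality with leading constant one.

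## References

[1] D. Abdillahi-Ali, N. Azzaoui, A. Guillin, G. Le Mailloux and T. Matsui. "Penalised least square in sparse setting with convex penalty and non gaussian errors". In: *Acta Mathematica Scientia* (2021). Numbering follows the version of 21 May 2021.

[2] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

[3] S. Aida and D. Stroock. "Moment estimates derived from Poincaré and logarithmic Sobolev inequalities". In: *Mathematical Research Letters* 1 (1994), pp. 75–86.

[4] F. Barthe, P. Cattiaux and C. Roberto. "Concentration for independent random variables with heavy tails". In: *Applied Mathematics Research eXpress* 2005.2 (2005), pp. 39–60. Numbering follows arXiv:math/0505492.

[5] P. C. Bellec, G. Lecué and A. B. Tsybakov. "Slope meets Lasso: improved oracle bounds and optimality". In: *Annals of Statistics* 46.6B (2018), pp. 3603–3642.

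[6] P. C. Bellec, G. Lecué and A. B. Tsybakov. "Towards the study of least squares estimators with convex penalty". arXiv:1701.09120 (2017).

[7] P. C. Bellec and A. B. Tsybakov. "Bounds on the prediction error of penalized least squares estimators with convex penalty". arXiv:1609.06675 (2016).

[8] A. S. Dalalyan, M. Hebiri and J. Lederer. "On the prediction performance of the Lasso". In: *Bernoulli* 23.1 (2017), pp. 552–581.

[9] V. Koltchinskii, K. Lounici and A. B. Tsybakov. "Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion". In: *Annals of Statistics* 39.5 (2011), pp. 2302–2329.

[10] S. Oymak and B. Hassibi. "Sharp MSE bounds for proximal denoising". arXiv:1305.2714 (2013).

[11] M. Röckner and F.-Y. Wang. "Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups". In: *Journal of Functional Analysis* 185 (2001), pp. 564–603.
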